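# Forests, flows and cuts: exponential lower bounds for gammoid relaxations of spanning tree packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabow and Westermann use pseudoforests, which are found by network flow, as a stepping stone to forests. For covering a simple graph this loses at most one forest. We show that packing has no comparable stepping stone among the gammoids, the matroids defined by flow networks of arbitrary size. Suppose a gammoid on the $k$-fold complete graph on $n$ vertices is spanned by every union of $k$ disjoint spanning trees, and each of its spanning sets contains $\ell$ disjoint spanning trees. Then $k/\ell\ge 2^{\Omega(n)}$, and $2^{n-2}$ is attainable. On the simple complete graph even $\ell=1$ requires $k=\Omega(n/\log n)$. If the gammoid may be chosen from a fixed family after the input is seen, then for $\ell=1$ and polynomial $k$ the choice requires $(1-o(1))\,n\log n$ bits, which is optimal. For planar graphs with parallel edges we attain $k/\ell=O(\sqrt n)$.

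## 1. Introduction.

Many problems on forests become flow problems when each component is allowed one cycle. Picard and Queyranne [PQ] observed that little is lost: in a simple graph, $k$ such pseudoforests can be rearranged into $k+1$ forests. Gabow and Westermann [GW] built their *stepping stone approach* on this fact. It solves the pseudoforest problem and then repairs the solution. Recent algorithms for forests still use a pseudoforest step [AK, Z].

For packing spanning trees, [GW, Section 4] obtains the relation in one direction only. A simple graph with $k+1$ disjoint spanning trees has $k$ disjoint pseudoforests of full size, but a graph with many such pseudoforests can be disconnected. We ask whether some other flow network would supply the missing direction. In general none does, however large it is and however long it takes to construct. Table I lists the bounds. We first give the definitions needed to read it.

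A *network* is a directed multigraph with a sink $s$ and a set $S$ of other nodes called *elements*. Each element has one leaving arc and no entering arc. A set of elements is independent if its members can be joined to $s$ by arc-disjoint paths. The resulting matroid on $S$ is a *gammoid*. This is equivalent to the usual definition by vertex-disjoint paths. Gammoids include all transversal matroids, and they are closed under minors and duality [IP, O]. In particular the unions of $k$ pseudoforests are the independent sets of a gammoid.

Let $G=(V,E)$ be a connected multigraph with $n\ge2$ vertices. An edge set $X$ is *connected* if the graph $(V,X)$ is. For positive integers $k$ and $\ell$, a *$(k,\ell)$-stone* on $G$ is a gammoid $N$ on $E$ such that

(i) every set containing $k$ disjoint spanning trees spans $N$;

(ii) every set that spans $N$ contains $\ell$ disjoint spanning trees.

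A stone lets one maximum flow distinguish subgraphs that pack $k$ trees from subgraphs that pack fewer than $\ell$. Write $kG$ for $G$ with each edge replaced by $k$ parallel copies, and $kX$ for the copies of the edges in $X$. The *gap* $\gamma(G)$ is the infimum of $k/\ell$ over all $k,\ell$ for which $kG$ has a $(k,\ell)$-stone. A gammoid on $E$ is *sound* if all its spanning sets are connected.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| $\gamma(K_n)$ | $2^{n/40}/(2n)$ | $2^{n-2}$ |
| $\gamma(G)$, for $G$ with a $K_t$ minor and treedepth $d$ | $2^{t/40}/(2t)$ | $2^{d-2}$ |
| $\gamma(G)$, for $G$ simple and planar | | $O(\sqrt n)$ |
| least $k$ with a $(k,1)$-stone on the simple graph $K_n$ | $n/(162\log n)$ | $\lfloor n/2\rfloor+1$ |
| bits needed to select a sound gammoid on $kK_n$, for $\log k\le n^{o(1)}$ | $(1-o(1))\,n\log n$ | $\lceil(n-2)\log n\rceil$ |

*Table I. Bounds for stones. The last row is defined in Section 4.*

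The first row is our main result. Its upper bound comes from a network with a separate demand for every cut. Thus listing all cuts is optimal up to the constant in the exponent. The second row extends both bounds to arbitrary graphs, and shows that cubic graphs can have gap $2^{\Omega(\sqrt n)}$. The third row shows that planar graphs behave differently. There a useful stepping stone is provided by pseudoforests of the dual graph.

The fourth row concerns simple graphs, the setting of the observation of [PQ]. For covering, one flow determines the optimum to within one. For packing, no gammoid separates the graphs with $\lfloor n/(162\log n)\rfloor$ disjoint spanning trees from the disconnected graphs.

The last row allows the network to depend on the input. An algorithm may inspect the input in any way, select a sound gammoid from a fixed family, and use it to certify connectivity. Naming a spanning tree of the input is one way to make the selection. We show that asymptotically no shorter name suffices.

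It is classical that the graphic matroid of $K_4$ is not a gammoid [O]. Živný, Cohen and Jeavons [ZCJ] showed that some submodular functions of four variables cannot be expressed by cuts with auxiliary nodes. These results exclude exact representations. Approximation has been studied for covering: gammoids and graphic matroids reduce to partition matroids within a factor of two [BSY], while binary matroids admit no constant factor [AKKO, LMP]. We know of no earlier bound showing that the packing gap $\gamma$ is unbounded. Approximating the rank function is a different matter. The bicircular rank is within a factor of two of the graphic rank, but packing depends on the amount by which a set falls short of full rank.

Our bounds apply to networks in which the input edges act as sources. They are not running-time bounds for general algorithms. Indeed tree packing and forest covering can now be done in almost-linear time [FSWZ, GHJ+], using sequences of flows in networks built from trees or forests computed along the way.

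The proof cuts one network in many ways and recombines the cuts. This general method appears in [ZCJ], and as "proof by contraction" in [BNO+]. The new ingredient is a monotone rule that shares all but an exponentially small fraction of the cuts among a family of spanning trees. It adapts the uniform rule of fair division [Sp].

Section 2 proves the basic inequality. Section 3 derives the lower bounds for stones, and Section 4 treats families of networks. Section 5 gives the constructions.

We use the following notation. Logarithms are to base two. A gammoid has rank function $\rho$ and rank $R=\rho(S)$. The *deficiency* of a set $X$ is $\delta(X)=R-\rho(X)$. By Menger's theorem, $\rho(X)$ is the least number of arcs entering a node set that contains $s$ and is disjoint from $X$. Graphs may have loops, and when we identify vertices the edges between them become loops. A *coloring* is a map $\omega:V\to\{0,1\}$.

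## 2. Sharing the cuts of a network.

This section shows that if a gammoid has many well-scattered spanning sets, then the monochromatic edges of a random coloring nearly span it.

The first two lemmas do not involve graphs. Fix a gammoid of rank $R>0$, spanning sets $B_1,\dots,B_p$, and a finite family of sets $X_\omega\subseteq S$, $\omega\in\Omega$. A *sharing rule* consists of nonnegative real functions $\psi_1,\dots,\psi_p$ on the subsets of $\Omega$ with three properties.

(a) Each $\psi_i$ is nondecreasing.

(b) Adding one point to $A$ increases $\sum_i\psi_i(A)$ by at most one.

(c) If $x\in B_i$, then $\psi_i(\{\omega: x\notin X_\omega\})=0$.

**Lemma 2.1.** *Every sharing rule satisfies $\sum_{\omega}\rho(X_\omega)\ge R\sum_i\psi_i(\Omega)$.*

**Proof.** For each $\omega$ choose a node set $Z_\omega$ that contains $s$, avoids $X_\omega$, and is entered by exactly $\rho(X_\omega)$ arcs. For a node $a$ let $A_a=\{\omega:a\in Z_\omega\}$. An arc $ab$ enters $Z_\omega$ exactly when $\omega\in A_b-A_a$. Hence
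$$\sum_\omega\rho(X_\omega)=\sum_{\text{arcs }ab}|A_b-A_a|.$$
By (b) and then (a),
$$|A_b-A_a|\ \ge\ \sum_i\bigl(\psi_i(A_a\cup A_b)-\psi_i(A_a)\bigr)\ \ge\ \sum_i\max\{0,\psi_i(A_b)-\psi_i(A_a)\}.$$

Fix $i$. Since $B_i$ spans, there are $R$ arc-disjoint paths from $B_i$ to $s$. The first node $x$ of such a path has $A_x\subseteq\{\omega:x\notin X_\omega\}$, so $\psi_i(A_x)=0$ by (a) and (c). The last node has $A_s=\Omega$. So along each path the terms $\max\{0,\psi_i(A_b)-\psi_i(A_a)\}$ add up to at least $\psi_i(\Omega)$. Sum over the $R$ paths and then over $i$. ∎

We now construct a sharing rule. For $A\subseteq\Omega$ define
$$e_i(A)=\min_{x\in B_i}\ |\{\omega\in A: x\in X_\omega\}|.$$
Adding a point to $A$ increases $e_i(A)$ by zero or one. Call index $i$ *poor for $A$* if $e_i(A)<|A|/7$.

**Lemma 2.2.** *Let $L>0$. Suppose that whenever $|A|>L$, at most $p/8$ indices are poor for $A$. Then $\sum_\omega\delta(X_\omega)\le LR$.*

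**Proof.** Give index $i$ the cap $u_i(A)=8e_i(A)/p$, and put
$$f_A(\lambda)=\sum_i\min\{\lambda,u_i(A)\}.$$
Suppose $|A|>L$, and let $\lambda_0(A)=8|A|/(7p)$. Each index that is not poor has $u_i(A)\ge\lambda_0(A)$, and there are at least $7p/8$ such indices. So $f_A$ is continuous and strictly increasing on $[0,\lambda_0(A)]$, with $f_A(0)=0$ and $f_A(\lambda_0(A))\ge|A|$. Let $\lambda(A)$ be the unique point of this interval at which $f_A$ equals $|A|-L$. If $|A|\le L$ let $\lambda(A)=0$. Define
$$\psi_i(A)=\min\{\lambda(A),u_i(A)\}.$$

We have $\sum_i\psi_i(A)=\max\{0,|A|-L\}$, which gives (b). The set in (c) has $e_i=0$, which gives (c).

The caps are nondecreasing, so for (a) it suffices to show that $\lambda(A')\ge\lambda(A)$ when $A'$ is $A$ with one point added. We may assume $|A|>L$. Write $\lambda=\lambda(A)$. An index with $u_i(A)\ge\lambda$ contributes equally to $f_A(\lambda)$ and $f_{A'}(\lambda)$. Any other index is poor for $A$, and its contribution grows by at most $8/p$. There are at most $p/8$ poor indices. Therefore
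$$f_{A'}(\lambda)\le f_A(\lambda)+1=|A'|-L=f_{A'}(\lambda(A')).$$
Both $\lambda$ and $\lambda(A')$ lie in $[0,\lambda_0(A')]$, where $f_{A'}$ is strictly increasing. Hence $\lambda\le\lambda(A')$.

Lemma 2.1 now gives $\sum_\omega\rho(X_\omega)\ge R(|\Omega|-L)$. ∎

We return to graphs. From now on $\Omega$ is the set of all $2^n$ colorings, and $X_\omega$ is the set of edges whose ends have the same color under $\omega$. It contains all loops, and it is disconnected unless $\omega$ is constant.

For real $j>0$, call edge sets $B_1,\dots,B_p$ ($p\ge1$) *$j$-scattered* if the following holds. For every set $Y$ of at most $5j$ vertices, at most $p/8$ of the $B_i$ contain an edge joining two distinct vertices of $Y$.

**Theorem 2.1.** *Let $N$ be a gammoid of rank $R$ on the edges of a multigraph with $n\ge2$ vertices. If $N$ has a $j$-scattered family of spanning sets, then the average of $\delta(X_\omega)$ over all colorings is at most $2^{-j}R$. If in addition every disconnected set has deficiency at least $\ell$, then $R\ge\ell\,2^{j-1}$.*

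**Proof.** The first assertion is trivial for $R=0$. Otherwise we verify the hypothesis of Lemma 2.2 with $L=2^{n-j}$. Let $|A|>L$. Call two vertices *opposed* if they have the same color in fewer than $|A|/7$ colorings of $A$. Let $F$ be a maximal forest of opposed pairs, and let $Y$ be the set of vertices that lie in an opposed pair. Then $|Y|\le2|F|$.

Choose $\omega$ uniformly from $A$. It is determined by the bits $\omega(u)\oplus\omega(v)$, $uv\in F$, together with one color from each of the $n-|F|$ components of $(V,F)$. A bit of the first kind is zero with probability less than $1/7$. Its entropy is therefore less than $\frac17\log7+\frac67\log\frac76<\frac35$. By subadditivity of entropy,
$$n-j<\log|A|\le n-\tfrac25|F|.$$
Thus $|F|<5j/2$ and $|Y|<5j$.

If $i$ is poor for $A$, then $B_i$ has an edge whose ends are opposed. These ends are distinct vertices of $Y$. So at most $p/8$ indices are poor, and Lemma 2.2 gives the first assertion. The second follows because at least half of the colorings are not constant. ∎

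The theorem places no limit on the size of the network or on the number of parallel elements that represent an edge.

## 3. Lower bounds for packing.

This section applies Theorem 2.1 to stars. It treats multigraphs, simple graphs and random networks in turn.

The *star* at a vertex $v$ consists of all edges incident to $v$ together with all loops of the graph. It contains an edge joining two distinct vertices of $Y$ only if $v\in Y$. So the $t$ stars of a graph on $t$ vertices are $(t/40)$-scattered.

Note also that in a $(k,\ell)$-stone every disconnected set $X$ has $\delta(X)\ge\ell$. Indeed $X$ can be made spanning by adding $\delta(X)$ edges. The enlarged set contains $\ell$ disjoint spanning trees, and each of them uses an added edge.

**Theorem 3.1.** *If a connected graph $G$ has a $K_t$ minor, $t\ge2$, then $\gamma(G)\ge2^{t/40}/(2t)$.*

**Proof.** Let $N$ be a $(k,\ell)$-stone on $kG$. Since $G$ is connected, we can partition $V$ into $t$ pairwise adjacent parts, each inducing a connected subgraph. Let $C$ be the set of edges of $kG$ that lie inside parts. Then $N/C$ is a gammoid on the edges of a multigraph whose vertices are the $t$ parts. The deficiency of $X$ in $N/C$ equals that of $X\cup C$ in $N$. So disconnected sets have deficiency at least $\ell$.

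Fix a part, and choose an edge of $G$ from it to each other part. The $k(t-1)$ copies of these edges, together with $C$, contain $k$ disjoint spanning trees. Hence every star spans $N/C$, and $N/C$ has rank at most $k(t-1)$. Theorem 2.1 gives $k(t-1)\ge\ell\,2^{t/40-1}$. ∎

Taking $G=K_n$ gives the first lower bound of Table I. Replacing each vertex of $K_t$, $t\ge4$, by a cycle of length $t-1$ gives a cubic graph with $n=t(t-1)$ vertices and gap $2^{\Omega(\sqrt n)}$.

In a simple graph, large cliques can play the role of vertices joined by parallel edges.

**Theorem 3.2.** *If $1\le k\le n/(162\log n)$, the simple graph $K_n$ has no $(k,1)$-stone.*

**Proof.** Suppose $N$ is such a stone. Let $t=\lfloor n/(2k)\rfloor$, so $t\ge81\log n-1\ge80\log n$. Partition $V$ into $t$ parts of at least $2k$ vertices each, and identify each part to a single vertex.

Consider a star of the resulting graph as an edge set of $K_n$. It contains a complete graph on each part, and a complete graph on at least $2k$ vertices has $k$ disjoint spanning trees. It also contains at least $k$ edges from its central part to each other part. So it contains $k$ disjoint spanning trees of $K_n$, and it spans $N$.

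A set that is disconnected after the identification is also disconnected in $K_n$. Theorem 2.1 therefore gives $R\ge2^{t/40-1}\ge n^2/2$. This exceeds the number of edges. ∎

For $k>n/2$ no subgraph of $K_n$ has $k$ disjoint spanning trees, and the free matroid is a $(k,1)$-stone. So Theorem 3.2 is within a logarithmic factor of the point where condition (i) becomes vacuous.

The theorem also limits the approximation of spans. Let $\mathcal G$ be the graphic matroid of $K_n$ and $\mathcal G^k$ its $k$-fold sum. Spans in $\mathcal G^k$ are what the top clump of [GW] determines, and for $k=2$ they identify the join games of the Shannon switching game. Suppose a gammoid $N$ satisfies
$$sp(X,\mathcal G^k)\subseteq sp(X,N)\subseteq sp(X,\mathcal G)\qquad\text{for all }X.$$
The first inclusion gives (i), and the second gives (ii) with $\ell=1$. So no such gammoid exists for $k$ in the range of Theorem 3.2.

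The exponential bound survives if the network is random and may err in both directions.

**Theorem 3.3.** *Let $n\ge5$. Suppose a random gammoid on $kK_n$ is spanned by each star with probability at least $2/3$, and by each disconnected set with probability at most $1/3$. Then $k>2^{n/400}/(3n)$.*

**Proof.** Call a gammoid *rich* if at least $n/10$ stars span it. The probability $\pi$ of being rich satisfies $\pi+(1-\pi)/10\ge2/3$, so $\pi\ge17/27$. A rich gammoid has rank less than $kn$, and its spanning stars are $(n/400)$-scattered. Deficiencies are integers, so by Theorem 2.1 the set $X_\omega$ fails to span it for at most a fraction $kn2^{-n/400}$ of the colorings.

Suppose $kn2^{-n/400}\le1/3$. Then for an independent uniform coloring $\omega$, the set $X_\omega$ spans the random gammoid with probability at least $34/81$. By hypothesis this probability is at most $1/3+2^{1-n}$, which is less than $34/81$. ∎

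## 4. Networks that depend on the input.

This section drops condition (i) and asks how many trees one sound gammoid can accept. The answer bounds the size of any family of sound gammoids that together accept all trees.

We test the gammoid on Hamiltonian paths. Paths and two-colorings are standard test inputs in the monotone complexity of connectivity [GH]. The choice of $F$ in the next proof is the usual way of passing to a spread subfamily [ALWZ].

**Theorem 4.1.** *Let $N$ be a sound gammoid on $kK_n$, and let $j=\log(4kn)$. Then $kP$ spans $N$ for at most $(20j)^{2(n-1)}$ Hamiltonian paths $P$ of $K_n$.*

**Proof.** Let $\mathcal P$ be the family of these paths, regarded as edge sets, and let $\theta=(20j)^{-2}$. Suppose $|\mathcal P|>\theta^{-(n-1)}$. Since $\mathcal P$ is nonempty, $R\le k(n-1)$.

Choose a maximal edge set $F$ that is contained in at least $\theta^{|F|}|\mathcal P|$ paths of $\mathcal P$. Such a set exists because the empty set qualifies. Let $\mathcal P'$ consist of the paths of $\mathcal P$ that contain $F$. By maximality, each edge outside $F$ lies in fewer than $\theta|\mathcal P'|$ paths of $\mathcal P'$. Since $\theta^{n-1}|\mathcal P|>1$, the set $F$ is not a whole Hamiltonian path. So $(V,F)$ is a disjoint union of at least two paths, some of which may be single vertices. Identify each of them to one vertex.

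We claim that the sets $kP$, $P\in\mathcal P'$, are $j$-scattered in the resulting graph. An edge of $P-F$ must join end vertices of two components of $(V,F)$. For a given pair of components there are at most four such edges. So for a set $Y$ of at most $5j$ components, at most $4\cdot(5j)^2/2=50j^2$ edges can occur between distinct members of $Y$. At most $50j^2\theta|\mathcal P'|=|\mathcal P'|/8$ paths contain one of them. This proves the claim.

Since $N$ is sound, disconnected sets have deficiency at least one. Theorem 2.1 gives $R\ge2^{j-1}=2kn$, a contradiction. ∎

Call a family of sound gammoids on $kK_n$ *complete* if every edge set containing $k$ disjoint spanning trees spans at least one member. Selecting a member from a family of size $M$ takes $\lceil\log M\rceil$ bits.

**Theorem 4.2.** *If $\log k\le n^{o(1)}$, the smallest complete family on $kK_n$ has $2^{(1-o(1))\,n\log n}$ members.*

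**Proof.** For each of the $n!/2$ Hamiltonian paths $P$, the set $kP$ must span some member. By Theorem 4.1 a complete family has at least $n!/\bigl(2(20j)^{2(n-1)}\bigr)$ members. Here $j\le n^{o(1)}$, which gives the lower bound.

For the upper bound take one partition matroid for each of the $n^{n-2}$ spanning trees $T$. The copies of each edge of $T$ form a class of rank one, and all other edges have rank zero. These gammoids are sound, and every connected set spans one of them. ∎

## 5. Stones for shallow graphs and planar graphs.

This section proves the upper bounds on the gap. It first reduces the task to constructing a function that detects disconnected sets, and then gives two constructions.

Consider a gammoid on $S$, a partition of $S$ into possibly empty classes $S_e$, $e\in E$, and an integer $D\ge\rho(S)$. Write $S_X=\bigcup_{e\in X}S_e$. We call
$$h(X)=D-\rho(S_X)$$
a *flow function* on $E$. Its *load* is $\max_e|S_e|$.

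A sum of flow functions is a flow function, obtained by identifying the sinks, and the class sizes add. For an integer $a\ge0$ the function $\max\{0,h-a\}$ is a flow function with the same classes. To obtain it, replace $D$ by $D'=\max\{0,D-a\}$ and join the old sink to a new sink by $D'$ arcs.

A flow function is a *detector* for $G$ if it is zero on connected sets and positive on disconnected sets.

**Lemma 5.1.** *If a connected graph $G$ has a detector of load at most $q$, then $q\ell G$ has a $(q\ell,\ell)$-stone for every $\ell$. In particular $\gamma(G)\le q$.*

**Proof.** Let $h$ be the detector. Since $h(E)=0$, we have $D=\rho(S)$. Let $c(X)$ be the number of components of $(V,X)$. We first show that
$$c(X)-1\le h(X)\le q\,(c(X)-1).\tag{1}$$
Choose a set $F$ of $c(X)-1$ edges with $X\cup F$ connected, and add these edges to $X$ one at a time. Each lowers $h$ by at most $q$. Each $e\in F$ lowers $h$ by at least one when added to the disconnected set $(X\cup F)-e$. By submodularity of $\rho$ it does so when added to any subset of that set. This proves (1).

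Put $k=q\ell$. Take $\ell$ copies of the network of $h$, with a common sink. For each $e\in E$ add a node $z_e$, with an arc to every element in every copy of $S_e$. The $k$ copies of $e$ are the new elements, and each has an arc to $z_e$.

Classify the cuts of this network by the set $X$ of edges $e$ for which $z_e$ is on the source side. This shows that a set $Y$ of new elements has rank
$$\min_{X\subseteq E}\bigl(|Y-kX|+\ell\rho(S_X)\bigr).$$
This is at most $\ell D$. It equals $\ell D$ exactly when
$$|Y-kX|\ge\ell\,h(X)\qquad\text{for all }X\subseteq E.\tag{2}$$

If $Y$ contains $k$ disjoint spanning trees, then $|Y-kX|\ge k(c(X)-1)$, and (2) follows from (1). This applies in particular to $Y=kE$. So the new gammoid has rank $\ell D$, and (i) holds.

Conversely suppose (2) holds. Given a partition of $V$ into $r$ parts, let $X$ be the set of edges inside parts. By (1) and (2), at least $\ell(r-1)$ edges of $Y$ join different parts. The theorem of Tutte and Nash-Williams [T, NW] states that this condition, for all partitions, is equivalent to the existence of $\ell$ disjoint spanning trees in $Y$. So (ii) holds. ∎

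An *elimination tree* of a connected graph is a rooted tree on its vertices such that every nonloop edge joins a vertex to one of its ancestors. The *treedepth* is the least possible number of levels in such a tree. Write $V_v$ for the set of descendants of $v$, including $v$.

**Theorem 5.1.** *A connected graph of treedepth $d\ge2$ has a detector of load at most $2^{d-2}$. Hence $\gamma(G)\le2^{d-2}$, and in particular $\gamma(K_n)\le2^{n-2}$.*

**Proof.** Fix an elimination tree with $d$ levels. Let $v$ be a vertex other than the root, and let $\sigma$ color $v$ and its ancestors. Let $b_{v,\sigma}(X)$ be zero if $X$ has a bichromatic edge from $v$ to an ancestor, and one otherwise. This is a flow function with $D=1$ and one element for each such bichromatic edge of $G$. Working up from the leaves, define the flow functions
$$g_{v,\sigma}=\max\Bigl\{0,\ b_{v,\sigma}+\sum_{u\text{ child of }v}\bigl(g_{u,\sigma0}+g_{u,\sigma1}-1\bigr)\Bigr\},$$
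where $\sigma c$ extends $\sigma$ by giving $u$ the color $c$.

Fix $X$. Say that $\sigma$ *extends at $v$* if the rest of $V_v$ can be colored so that no edge of $X$ with an end in $V_v$ is bichromatic. No edge joins the subtrees of two different children. So $\sigma$ extends at $v$ exactly when $b_{v,\sigma}(X)=1$ and, for every child $u$, one of $\sigma0,\sigma1$ extends at $u$. By induction, $g_{v,\sigma}(X)\ge1$ whenever $\sigma$ extends at $v$.

Now suppose $X$ is connected. Every vertex $u$ other than the root is then joined to a proper ancestor by a path of $X$ whose other vertices lie in $V_u$. So at most one of $\sigma0,\sigma1$ extends at $u$. By induction, $g_{v,\sigma}(X)$ equals one if $\sigma$ extends at $v$, and zero otherwise.

Let $\sigma_v$ give $v$ color 1 and its proper ancestors color 0. Put $h=\sum_v g_{v,\sigma_v}$, summed over all $v$ except the root. If $X$ is connected, the path just described shows that no $\sigma_v$ extends, so $h(X)=0$. If $X$ is disconnected, give color 1 to a component that misses the root, and color 0 to all other vertices. For a highest vertex $v$ of color 1, the coloring $\sigma_v$ extends at $v$. So $h(X)\ge1$, and $h$ is a detector.

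It remains to bound the load. An edge with lower end $w$ has elements only in the terms $b_{w,\sigma}$ for which it is bichromatic. Every coloring $\sigma$ that occurs gives the root color 0. It occurs only once, because its highest vertex of color 1 determines the summand of $h$. At most $2^{d-2}$ such colorings make the edge bichromatic. ∎

This construction also shows that Theorem 4.1 is nearly tight. Suppose $d-1$ divides $n-1$, and form a chain of $(n-1)/(d-1)$ copies of $K_d$ in which consecutive copies share one vertex. The sum of their detectors is a detector for the chain, with load at most $k=2^{d-2}$. Apply Lemma 5.1 with $\ell=1$, and give the remaining edges of $kK_n$ rank zero.

The result is a sound gammoid that is spanned by $kP$ for at least $((d-2)!)^{(n-1)/(d-1)}$ Hamiltonian paths $P$. As $d$ grows this number is $(\log k)^{(1-o(1))n}$. For $k\ge n$ the upper bound of Theorem 4.1 is $(\log k)^{(2+o(1))n}$.

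Planar graphs can have treedepth of order $\sqrt n$. For them, duality replaces the exponential dependence on treedepth by a linear one.

**Theorem 5.2.** *If $G$ is a connected plane graph whose dual $G^*$ has treedepth $d$, then $\gamma(G)\le d$. Hence every simple connected planar graph has gap $O(\sqrt n)$.*

**Proof.** Identify the edges of $G$ and $G^*$. A set $X$ is connected in $G$ exactly when $E-X$ is a forest in $G^*$.

Fix an elimination tree of $G^*$ with $d$ levels. For a vertex $r$ of $G^*$, let $E_r$ be the set of edges with both ends in $V_r$. Let $M_r$ be the transversal matroid on $E_r$ in which an edge may be matched to either of its ends, except that no edge may be matched to $r$. A forest is independent in $M_r$: root each of its trees, using $r$ as the root of its own tree, and match each edge to its end farther from the root. A cycle through $r$ is dependent, since it has more edges than usable vertices.

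Let $h_r(X)$ be the nullity of $E_r-X$ in $M_r$. This equals the deficiency of $X\cap E_r$ in the dual matroid $M_r^*$, which is a gammoid. So $h_r$ is a flow function with one element for each edge of $E_r$. Each edge lies in at most $d$ of the sets $E_r$. Therefore $h=\sum_r h_r$ has load at most $d$.

If $E-X$ is a forest of $G^*$, then $h(X)=0$. Otherwise $E-X$ contains a cycle. The highest vertex $r$ of this cycle is an ancestor of all its other vertices, so the cycle lies in $E_r$ and $h_r(X)\ge1$. Thus $h$ is a detector, and Lemma 5.1 applies.

If $G$ is simple, then $G^*$ has at most $2n$ vertices. A planar graph on $n'$ vertices has a set of $O(\sqrt{n'})$ vertices whose removal leaves components of at most $2n'/3$ vertices [LT]. Applying this recursively gives $d=O(\sqrt n)$. ∎

We leave three questions open. Is $\gamma(K_n)=2^{n-o(n)}$? Can the logarithm in Theorem 3.2 be removed? What is the true order of the gap for planar graphs?
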